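# Bandits with Known Gaps: A Square-Root Law and Beyond

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $K$-armed Gaussian bandits in which the learner knows the list of gaps, but neither the best mean nor which arm has which gap. For two arms with gap $\Delta$, the optimal regret is asymptotically $\log T/(2\Delta)$, and Jin et al. (2020) attain it with a double explore-then-commit (DETC) algorithm. For $K$ arms they state the benchmark $\sum_i \log T/(2\Delta_i)$. We show that in general this benchmark is neither a lower bound nor attainable, and we determine how much known gaps can help. Among all lists with smallest positive gap $\Delta$, the largest optimal coefficient of $\log T$ is $(\sqrt K+\frac12\log K+O(1))/\Delta$, compared with $2(K-1)/\Delta$ for unknown gaps. For equally spaced means we compute the coefficient exactly and find that knowing the gaps is almost useless. For independent uniform means the coefficient has order $K\log\log\log K$, compared with $2K\log K$ for unknown gaps. A four-round version of DETC attains all of these rates.

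## 1 Introduction

In a stochastic bandit problem, a learner pulls one of $K$ arms at each of $T$ steps and receives an independent 1-subgaussian reward. Arm $i$ has mean $\mu_i$ and gap $\Delta_i=\max_k\mu_k-\mu_i$. If arm $i$ is pulled $N_i$ times, the regret is
$$R_\mu(T)=\sum_i\Delta_i\,\mathbb E_\mu[N_i].\tag{1.1}$$
We assume that the best arm is unique. For the analysis we number the arms so that $0=\Delta_1<\Delta_2\le\dots\le\Delta_K$. We write $\Delta=\Delta_2$ and call $D=(\Delta_1,\dots,\Delta_K)$ the *gap profile*.

The limit of $R_\mu(T)/\log T$ is the *asymptotic regret rate*. For unit-variance Gaussian rewards and unknown gaps, the optimal rate is (Lai and Robbins, 1985)
$$\sum_{i\ge2}\frac{2}{\Delta_i}.\tag{1.2}$$
For two arms with a known gap, Garivier et al. (2016) proved that the optimal rate falls to $1/(2\Delta)$. Jin et al. (2020) showed that their DETC algorithm attains both rates without being fully sequential. For $K$ arms with known gaps, their introduction states the lower bound
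$$\sum_{i\ge2}\frac1{2\Delta_i}\tag{1.3}$$
and uses it to define asymptotic optimality. Their $K$-armed section treats only unknown gaps, on the grounds that the two settings are similar.

However, Garivier et al. proved (1.3) only for $K=2$. Knowing the gaps must mean knowing the profile $D$, since gaps labelled by arm would reveal the best arm. For $K\ge3$ the profile couples the arms: raising one arm above the best usually forces others to move. This leads to the following question.

> *How far can knowledge of the gaps reduce the regret when there are more than two arms?*

The answer is not a fixed factor of four. Depending on the profile, the gain can be negligible or linear in $K$. In the worst case for a given smallest gap, the dependence on the number of arms drops from $K$ to $\sqrt K$.

### 1.1 Our Contributions

Our results are in the last column below, where $H_n=\sum_{k\le n}1/k$.

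| Profile | Unknown gaps | Benchmark (1.3) | Known gaps |
|---|---|---|---|
| Worst case with smallest gap $\Delta$ | $\frac{2(K-1)}\Delta$ | $\frac{K-1}{2\Delta}$ | $\frac{\sqrt K+\frac12\log K+O(1)}\Delta$ |
| $0,\Delta,\dots,\Delta$ | $\frac{2(K-1)}\Delta$ | $\frac{K-1}{2\Delta}$ | $\frac{2(K-1)}{(K+2)\Delta}$ |
| $0,\Delta,2\Delta,\dots,(K-1)\Delta$ | $\frac{2H_{K-1}}\Delta$ | $\frac{H_{K-1}}{2\Delta}$ | $\frac{2(1+1/K)H_K-4}\Delta$ |
| Means i.i.d. uniform on $[0,1]$ | $\sim2K\log K$ | $\sim\frac12K\log K$ | $\Theta(K\log\log\log K)$ |

The first row is our main result (Theorem 4.2). Its upper bound uses one explicit allocation rule for all profiles. Its lower bound comes from a family of profiles that we solve exactly (Theorem 4.1), which also gives the second and third rows. The last row holds in probability, with matching upper and lower bounds (Theorem 5.1).

The benchmark (1.3) already fails in both directions for three arms. For $D=(0,1,1)$ it equals $1$, while the optimal rate is $4/5$. For $D=(0,1,2)$ it equals $3/4$, while the optimal rate is $8/9$. The known-gap theorems of Jin et al. concern two arms and are unaffected.

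**Notation.** Logarithms are natural unless a base is shown, and $\log^+x=\max\{\log x,0\}$. Every rate is a limit as $T\to\infty$ with $D$ fixed. Constants in $O_D(\cdot)$ and $\Omega_D(\cdot)$ may depend on $D$.

## 2 Related Work

If the best mean and a lower bound on the smallest gap are both known, the regret can be bounded in $T$ (Bubeck et al., 2013). The same paper shows, for two arms, that knowing only the gap leaves logarithmic regret. Garivier et al. (2016) found the sharp two-armed constant, and Jin et al. (2020) attained it with $O(1)$ expected rounds. These are the closest results to ours. We know of no earlier evaluation of the known-gap rate for $K\ge3$.

For a general structured bandit, the optimal rate is the value of an optimization problem due to Graves and Lai (1997). Algorithms that approach this value under regularity assumptions were given by Combes et al. (2017) and Degenne et al. (2020). The general theory does not say how large the value is, and this has been studied one structure at a time. Examples include linear (Lattimore and Szepesvári, 2017), sparse (Kwon et al., 2017) and multimodal bandits (Réveillard and Combes, 2025).

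Our Theorem 3.1 specializes this theory, and we claim no novelty for its method. The algorithm combines the stages of DETC with the scheme of estimating, allocating, testing and falling back used by Lattimore and Szepesvári (2017), Dong and Ma (2023) and Ren et al. (2024). Our contribution is the evaluation of the rate in Sections 4 and 5.

The proofs use three classical tools: dual potentials for the assignment problem, Lipschitz test functions at many scales as in random matching (Ajtai et al., 1984), and the link between recurrence times and entropy (Kac, 1947; Wyner and Ziv, 1989).

## 3 Double Explore-then-Commit with Known Gaps

Let $\mathcal M(D)$ be the set of all $\mu\in\mathbb R^K$ whose sorted gaps equal $D$. A strategy may depend on $D$ and $T$. It is *consistent* if, with unit-variance Gaussian rewards, $R_\mu(T)=o(T^a)$ for all $a>0$ and all $\mu\in\mathcal M(D)$.

### 3.1 Warm-Up: Equal Gaps

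Take $\mu=(0,-\Delta,\dots,-\Delta)$. Pulling arm 1 is free, so the learner only has to exclude alternatives in which that arm still has mean $0$ but is not the best.

In any such alternative, one arm has mean $\Delta$ and all the others have mean $0$. Thus every suboptimal arm has moved by at least $\Delta$. About $2\log T/\Delta^2$ pulls of a single suboptimal arm exclude all the alternatives at once, whatever the value of $K$.

### 3.2 General Profiles

Let $\Pi$ be the set of permutations $\pi$ of $\{1,\dots,K\}$ with $\pi(1)\ne1$. Consider the instance that gives arm $i$ the gap $\Delta_{\pi(i)}$ and keeps $\mu_1$ fixed. It changes the mean of arm $i$ by
$$d_i(\pi)=\Delta_i+\Delta_{\pi(1)}-\Delta_{\pi(i)}.$$
In particular $d_1(\pi)=0$. Call $w=(w_2,\dots,w_K)\ge0$ *feasible* if
$$\sum_{i\ge2}w_i\,d_i(\pi)^2\ge2\qquad\text{for all }\pi\in\Pi,\tag{3.1}$$
and define
$$c(D)=\min_{w\text{ feasible}}\ \sum_{i\ge2}w_i\Delta_i.\tag{3.2}$$
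The choice $w_i=2/\Delta_i^2$ is feasible, because the arm with $\pi(i)=1$ has $d_i\ge\Delta_i$. Also, $c(sD)=c(D)/s$ for $s>0$.

**Algorithm 1: DETC for a known profile.** Let $w$ attain (3.2), and set $L=\log T$ and $\epsilon=L^{-1/4}$. The algorithm stops once it has made $T$ pulls.

- *Stage I.* Pull every arm $\lceil\sqrt L\rceil$ times. Name the arms $1',\dots,K'$ in decreasing order of average reward.
- *Stage II.* Pull arm $1'$ another $n_1=\lceil L^2\rceil$ times. Let $\theta_1$ be the average of these rewards.
- *Stage III.* For each $i\ge2$, pull arm $i'$ another $n_i=\lfloor(1+\epsilon)w_iL\rfloor+1$ times. Let $\theta_i$ be the average of these rewards, and put $e_i=\theta_i-\theta_1+\Delta_i$.
- *Stage IV.* Commit to $1'$ if
$$Z_\pi:=\sum_{i\ge2}n_id_i(\pi)\Big(\frac{d_i(\pi)}2-e_i\Big)\ge L\qquad\text{for all }\pi\in\Pi.$$
Otherwise pull every arm $\lceil L^2\rceil$ more times and commit to the arm with the best new average.

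Stages II and III can share a batch, so the algorithm uses at most four rounds. For each value of $\pi(1)$, minimizing $Z_\pi$ is an assignment problem, so the test takes polynomial time.

**Theorem 3.1.** *Let $\mu\in\mathcal M(D)$. With unit-variance Gaussian rewards, every consistent strategy satisfies $\liminf_{T\to\infty}R_\mu(T)/\log T\ge c(D)$. With 1-subgaussian rewards, Algorithm 1 satisfies*
$$R_\mu(T)\le c(D)\log T+O_D\big((\log T)^{3/4}\big).$$

Appendix A gives the proof. Every lower bound on $c(D)$ below therefore applies even to fully sequential strategies, and every upper bound is attained in four rounds.

## 4 A Square-Root Law for the Number of Arms

### 4.1 An Exactly Solvable Family

For $1\le J\le K-1$, the *staircase* $D_{K,J}$ has gaps $\Delta_i=\min\{i-1,J\}\,\Delta$. It has one arm at each of the gaps $0,\Delta,\dots,(J-1)\Delta$, and $K-J$ arms at gap $J\Delta$.

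**Theorem 4.1.** *For all $1\le J\le K-1$,*
$$c(D_{K,J})=\frac2\Delta\cdot\frac{J(K-J)+(J+2)\big((J+1)H_J-2J\big)}{K+J(J+1)}.\tag{4.1}$$
*In particular,*
$$c(D_{K,1})=\frac{2(K-1)}{(K+2)\Delta},\qquad c(D_{K,K-1})=\frac{2(1+1/K)H_K-4}{\Delta}.$$

The proof is in Appendix B. At $K=2$, both special cases give the known rate $1/(2\Delta)$.

For equal gaps, knowing the profile divides the rate (1.2) by exactly $K+2$. For equally spaced means, it saves less than $4/\Delta$ out of $2H_{K-1}/\Delta$. The ratio of the known-gap rate to the unknown-gap rate then tends to one as $K\to\infty$. Hence no bound $c(D)\le\alpha\sum_{i\ge2}1/\Delta_i$ with $\alpha<2$ holds for all profiles.

### 4.2 The Worst Profile

**Theorem 4.2.** *The supremum over all $K$-armed profiles with smallest positive gap $\Delta$ satisfies*
$$\sup_Dc(D)=\frac{\sqrt K+\frac12\log K+O(1)}{\Delta},$$
*where the $O(1)$ term is bounded by an absolute constant. The staircase with $J=\lfloor\sqrt K\rfloor$ gives the lower bound. For every profile, an allocation with $w_i$ proportional to $(\Delta_i+\Delta)^{-2}$ achieves the upper bound.*

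The proof is in Appendix C. To see where $\sqrt K$ comes from, take a staircase with $\Delta=1$ and $J\ll K$. There is an alternative in which the $J$ upper arms stay fixed, one bottom arm rises by $J+1$, and the other bottom arms rise by $1$. The learner does not know which bottom arm makes the large move. A pull of a bottom arm therefore costs $J$ and yields information about $(1+J^2/K)/2$ on average. The resulting rate $2J/(1+J^2/K)$ is largest at $J=\sqrt K$. The main work is to show that no other profile is harder, up to the $O(1)$ term.

Knowing only the smallest gap does not give this improvement. In Section 3.1, raising any one suboptimal arm by $2\Delta$ preserves the smallest gap. The change-of-measure argument in Appendix A then forces a rate of at least $(K-1)/(2\Delta)$.

## 5 Random Gaps

Independent uniform means resemble equally spaced means on large scales. With unknown gaps, both have rate $(2+o(1))K\log K$ when spread over $[0,1]$. With known gaps they behave very differently.

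**Theorem 5.1.** *Let $D$ be the profile of $K$ independent uniform points in $[0,1]$. For every $\delta\in(0,1)$ there are constants $0<a<b$ such that, for all sufficiently large $K$, with probability at least $1-\delta$,*
$$aK\log\log\log K\le c(D)\le bK\log\log\log K.$$

The proof is in Appendix D. The randomness only selects the profile. The learner still faces all of $\mathcal M(D)$, so the best mean is unrestricted.

The three logarithms arise as follows. An alternative that demotes the best arm by $j$ ranks matches the profile with a shifted copy of itself. If $j\ge\log K$, many arms overtake the best one, which is cheap to detect. If $j<\log K$, the random fluctuations of the two copies disagree on about $\log j$ distance scales. It then suffices to spend a budget proportional to $1/k$ on the $k$-th scale, and about $\log\log K$ scales are involved.

For the lower bound, we show that some shifts imitate the profile unusually well on fine scales. This prevents the learner from concentrating its budget on those scales.

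## 6 Conclusion

The factor of four gained by knowing the gap is special to two arms. With $K$ arms, the optimal rate is at most $(1+o(1))\sqrt K/\Delta$, and no consistent strategy can improve this on every profile. The gain also depends on the fine structure of the profile: it vanishes in relative terms for equally spaced means and grows without bound for random ones.

Our lower-order terms in $T$ depend on the profile. We leave open the shortest horizon at which these rates appear, and the optimal rates when the gaps are known only approximately.

## Appendix A. Proof of Theorem 3.1

**Lower bound.** Fix $\pi\in\Pi$ and let $\mu'_i=\mu_i+d_i(\pi)$. Then $\mu'\in\mathcal M(D)$, and arm 1 has gap at least $\Delta$ under $\mu'$.

The Bretagnolle–Huber inequality states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ for every event $E$. The divergence between the laws of the history under $\mu$ and $\mu'$ is $\frac12\sum_i\mathbb E_\mu[N_i]d_i(\pi)^2$ (see Lattimore and Szepesvári, 2020, Theorem 14.2 and Lemma 15.1). Taking $E=\{N_1\le T/2\}$ gives
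$$R_\mu(T)+R_{\mu'}(T)\ge\frac{T\Delta}4\exp\Big(-\frac12\sum_{i\ge2}\mathbb E_\mu[N_i]\,d_i(\pi)^2\Big).$$
Fix $a\in(0,1)$. The strategy is consistent and $\Pi$ is finite, so $w_i=\mathbb E_\mu[N_i]/((1-a)\log T)$ is feasible for large $T$. Thus $R_\mu(T)\ge(1-a)c(D)\log T$ for large $T$. Let $a\to0$.

**Bounding the error of Stage I.** Let $B$ be the event that some arm $i'$ has a gap different from $\Delta_i$. Let $g$ be the smallest nonzero difference between two gaps. On $B$, two arms with different means are ranked in the wrong order. Hence $\mathbb P(B)\le K^2e^{-g^2\sqrt L/4}$.

**Bounding the errors of the test.** Condition on Stage I, and choose a permutation $\sigma$ such that arm $i'$ has gap $\Delta_{\sigma(i)}$. Then $e_i$ has mean $d_i(\sigma)$. Put
$$I_\pi=\frac12\sum_{i\ge2}n_id_i(\pi)^2\ge(1+\epsilon)L,\qquad\eta=\frac1{n_1}\sum_{i\ge2}n_i=O_D(1/L).$$
By Cauchy–Schwarz, $Z_\pi$ is subgaussian with variance proxy
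$$2I_\pi+\frac1{n_1}\Big(\sum_{i\ge2}n_id_i(\pi)\Big)^2\le2(1+\eta)I_\pi.$$

If $1'$ is suboptimal, then $\sigma\in\Pi$ and $Z_\sigma$ has mean $-I_\sigma$. The test then passes with probability at most
$$\exp\Big(-\frac{(I_\sigma+L)^2}{4(1+\eta)I_\sigma}\Big)\le e^{-L/(1+\eta)}=O_D(1/T).$$

On $B^c$, each $Z_\pi$ has mean $I_\pi$. The test then fails with probability at most
$$\sum_{\pi\in\Pi}\exp\Big(-\frac{(I_\pi-L)^2}{4(1+\eta)I_\pi}\Big)\le K!\exp\Big(-\frac{\epsilon^2L}{4(1+\eta)(1+\epsilon)}\Big)=e^{-\Omega_D(\sqrt L)}.$$

**Completing the proof.** Stage I costs $O_D(\sqrt L)$. Stages II and III cost at most $(1+\epsilon)c(D)L+\sum_i\Delta_i$ on $B^c$, and $O_D(L^2)$ on $B$. Passing the test with a suboptimal $1'$ contributes $O_D(1)$ in expectation.

The extra pulls in Stage IV cost $O_D(L^2)$ and occur with probability $e^{-\Omega_D(\sqrt L)}$. They select a wrong arm with probability at most $Ke^{-\Delta^2L^2/4}=O_D(1/T)$. The total is $c(D)L+O_D(L^{3/4})$. ∎

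## Appendix B. Proof of Theorem 4.1

By scaling, let $\Delta=1$. Define
$$a(x)=\frac1{(x+1)(x+2)},\qquad A=\sum_{i=1}^Ka(\Delta_i),\qquad w_i^*=\frac{2a(\Delta_i)}A.$$
We show that $w^*$ is an optimal solution of (3.2).

**Feasibility.** For integers $y$, let $\phi(y)=(y+1)/(y+2)$ if $y\ge-1$, and $\phi(y)=0$ otherwise. This function is nondecreasing, and $\phi(x)-\phi(x-1)=a(x)$ for $x\ge0$. We claim that for all integers $x\ge0$ and $d$,
$$a(x)d^2\ge\phi(x)-\phi(x-d).\tag{B.1}$$

- If $d\le0$, the right side is nonpositive.
- If $1\le d\le x+1$, the right side is $d/((x+2)(x+2-d))$, and (B.1) reduces to $(d-1)(x+1-d)\ge0$.
- Beyond $d=x+1$, the left side increases and the right side is constant.

For $\pi\in\Pi$ we have $\Delta_i-d_i(\pi)\le\Delta_{\pi(i)}-1$. Summing (B.1) over all arms gives
$$\sum_{i=1}^Ka(\Delta_i)d_i(\pi)^2\ge\sum_{i=1}^K\phi(\Delta_i)-\sum_{i=1}^K\phi(\Delta_i-1)=A.$$
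Since $d_1(\pi)=0$, the allocation $w^*$ is feasible.

**Optimality.** For an arm $k$ with gap $b\ge1$, define $\pi_k\in\Pi$ as follows. Arm $k$ receives gap $0$, the arms with gaps $0,\dots,b-1$ receive gaps $1,\dots,b$ respectively, and all other arms keep their gaps.

Then $d_k=b+1$, the arms with gap below $b$ have $d_i=0$, and all remaining arms have $d_i=1$. Since $\sum_{x=0}^ba(x)=\phi(b)=(b+1)^2a(b)$, we get $\sum_ia(\Delta_i)d_i(\pi_k)^2=A$. So $w^*$ meets the constraint for $\pi_k$ with equality.

Let $F_b(w)$ be the average of $\sum_{i\ge2}w_id_i(\pi_k)^2$ over the arms $k$ with gap $b$. The coefficient of $w_i$ in $F_b$ is $0$ if $\Delta_i<b$ and $1$ if $\Delta_i>b$. If $\Delta_i=b$, it is a number $\kappa_b\ge1$ that does not depend on $i$. Define recursively
$$r_b=\frac1{\kappa_b}\Big(b-\sum_{x=1}^{b-1}r_x\Big),\qquad b=1,\dots,J.$$
By induction, $r_b>0$ and $r_1+\dots+r_b\le b$. Comparing coefficients shows that
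$$\sum_{i\ge2}w_i\Delta_i=\sum_{b=1}^Jr_bF_b(w)\qquad\text{for every }w.$$
The right side is at least $2\sum_br_b$ for feasible $w$, with equality at $w^*$.

**Completing the proof.** We have shown that $c(D_{K,J})=\frac2A\sum_i\Delta_ia(\Delta_i)$. Partial fractions give
$$A=\frac J{J+1}+(K-J)a(J),\qquad\sum_i\Delta_ia(\Delta_i)=H_J-\frac{2J}{J+1}+(K-J)Ja(J).$$
This yields (4.1). For $J=K-1$, the two sums simplify to $K/(K+1)$ and $H_K-2K/(K+1)$. ∎

## Appendix C. Proof of Theorem 4.2

Again let $\Delta=1$. Gaps need not be integers, so (B.1) is no longer available. We replace it with the following lemma, proved in Appendix E.1.

**Lemma C.1.** *Let $V\ge100$. Define the nonincreasing function*
$$G(z)=\begin{cases}1-1/V,&z\le0,\\[2pt]\dfrac2V\log^+\dfrac{2V}{\max\{z,1\}},&z>0.\end{cases}$$
*For all real $x\ge1$ and $z$,*
$$G(z)-G(x)+\frac2{V(x+1)}\le\Big(1-\frac z{x+1}\Big)^2+\frac1{V(V-2)}.$$

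**Upper bound.** Fix a profile and $\pi\in\Pi$, and put $z_i=\Delta_i+1-d_i(\pi)$. Since $\Delta_{\pi(1)}\ge1$, we have $z_i\le\Delta_{\pi(i)}$. Therefore $\sum_{i=1}^KG(z_i)\ge\sum_{i=1}^KG(\Delta_i)$. As $z_1=1$ and $\Delta_1=0$,
$$\sum_{i\ge2}\big(G(z_i)-G(\Delta_i)\big)\ge G(0)-G(1)=\frac{V-1-2\log(2V)}V.$$
Let $h=\sum_{i\ge2}1/(\Delta_i+1)$. Apply Lemma C.1 with $x=\Delta_i$ and $z=z_i$, and sum over $i\ge2$:
$$\sum_{i\ge2}\frac{d_i(\pi)^2}{(\Delta_i+1)^2}\ge\frac{2h}V+\frac{V-1-2\log(2V)}V-\frac{K-1}{V(V-2)}.\tag{C.1}$$

Suppose that
$$K-1\le(V-2)\big(V-1-2\log(2V)\big).\tag{C.2}$$
Then the right side of (C.1) is at least $2h/V$, so $w_i=V/(h(\Delta_i+1)^2)$ is feasible. Its cost is
$$\frac Vh\sum_{i\ge2}\frac{\Delta_i}{(\Delta_i+1)^2}\le V.$$

Take $V=\sqrt K+\frac12\log K+3$. The right side of (C.2) becomes
$$\Big(\sqrt K+\tfrac12\log K+1\Big)\Big(\sqrt K-\tfrac12\log K+2-2\log2+o(1)\Big)=K+(3-2\log2+o(1))\sqrt K.$$
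Thus $c(D)\le\sqrt K+\frac12\log K+3$ for every profile, once $K$ exceeds an absolute constant. For the finitely many smaller $K$, a large constant $V$ satisfies (C.2).

**Lower bound.** Set $J=\lfloor\sqrt K\rfloor$ in (4.1). The numerator of the large fraction is $K(J+\log J+O(1))$, and its denominator is $2K+O(\sqrt K)$. Hence $c(D_{K,J})=\sqrt K+\frac12\log K+O(1)$. ∎

## Appendix D. Proof of Theorem 5.1

Let $\xi_1,\xi_2,\dots$ be independent exponential variables with mean one. Put $S_0=0$, $S_i=\xi_1+\dots+\xi_i$ and $N=K-1$. By the standard representation of uniform spacings, $D$ has the law of $(S_0,\dots,S_N)/S_{K+1}$.

Since $S_{K+1}/K\to1$, it suffices to show that $c_N:=c(S_0,\dots,S_N)$ has order $\log\log\log N$ in probability. The same representation shows that (1.2) is $(2+o(1))K\log K$ in probability.

From now on we number the arms $0,\dots,N$. An alternative is a permutation $\pi$ with $j=\pi(0)\ge1$, and
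$$d_i=S_i+S_j-S_{\pi(i)}.$$
By the strong law and the Borel–Cantelli lemma,
$$Q:=\sup_{i\ge1}\max\{S_i/i,\ i/S_i,\ \xi_i/i^{1/8}\}<\infty\quad\text{almost surely}.\tag{D.1}$$

We need two lemmas, proved in Appendices E.2 and E.3. The first says that every large shift is visible on many scales. The second says that some shift is hard to see on fine scales.

**Lemma D.1.** *There is an absolute constant $\gamma>0$ with the following property. Almost surely, there is a finite $j_0\ge2$ such that for all $N\ge j\ge j_0$ and all $\pi$ with $\pi(0)=j$,*
$$\sum_{1\le i\le N:\ S_i\le\sqrt j}\frac{d_i^2}{S_i^2\log(e+S_i)}\ge\gamma.$$

**Lemma D.2.** *For each $\delta>0$ there is $C_\delta$ with the following property. For every integer $J\ge1$, with probability at least $1-\delta$, some integer $1\le j\le2^{J/4}$ satisfies*
$$(S_i+S_j-S_{i+j})^2\le C_\delta\,i\,\Big(\frac{\log_2(2i)}J\Big)^{1/3}\qquad\text{for all }1\le i<2^J.$$

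**Upper bound.** Let $r=\lceil\log N\rceil$ and
$$\zeta=\min_{1\le j<j_0}\ \min_{l\ge0}|S_1+S_j-S_l|.$$
The variable $\zeta$ does not depend on $N$. It is almost surely positive, because each equality $S_1+S_j=S_l$ has probability zero and $S_l\to\infty$. For $1\le i\le N$, set
$$w_i=\frac2{rS_i^2}+\frac{2\cdot\mathbf 1\{S_i\le r\}}{\gamma S_i^2\log(e+S_i)}+\frac{2\cdot\mathbf 1\{i=1\}}{\zeta^2}.$$
Each constraint in (3.1) is met by one of the three terms alone.

- If $j\ge r$, the $j$ arms with $\pi(i)<j$ have $d_i\ge S_i$, so the first term suffices.
- If $j_0\le j<r$, the second term suffices by Lemma D.1.
- If $j<j_0$, then $|d_1|\ge\zeta$, so the third term suffices.

By (D.1), the three terms contribute $O(1)$, $O(\log\log r)$ and $O(1)$ to $\sum_iw_iS_i$. The constants are random, but finite and independent of $N$. Hence $\limsup_Nc_N/\log\log\log N<\infty$ almost surely, which implies the upper bound in probability.

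**Lower bound: choosing the shifts.** Below, $C$ denotes constants that depend only on $\delta$, and $N$ is large. Let
$$m=\lfloor\log_8\log_2\log N\rfloor,\qquad J_\ell=8^\ell\quad(1\le\ell\le m).$$
Let $\Lambda$ be the set of $\ell$ for which the event of Lemma D.2 holds with $J=J_\ell$, and let $j_\ell$ be a corresponding shift. Then $j_\ell\le(\log N)^{1/4}$.

By Markov's inequality, $|\Lambda|\ge m/2$ with probability at least $1-2\delta$. Also $Q\le C$ with probability at least $1-\delta$. Fix a realization with both properties.

Write $u_{i,\ell}=S_i+S_{j_\ell}-S_{i+j_\ell}$. If $i\ge2^{J_\ell}$, then $S_{j_\ell}$ and $S_{i+j_\ell}-S_i$ are each sums of $j_\ell\le i^{1/4}$ spacings of size at most $Ci^{1/8}$. In that case $u_{i,\ell}^2\le Ci^{3/4}\le Ci\,2^{-J_\ell/4}$. Combining this with Lemma D.2, for every $i\ge1$,
$$\sum_{\ell\in\Lambda}u_{i,\ell}^2\le Ci\sum_{\ell:\,2^{J_\ell}>i}\Big(\frac{\log_2(2i)}{J_\ell}\Big)^{1/3}+Ci\sum_\ell2^{-J_\ell/4}\le Ci.\tag{D.2}$$
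Here the first series on the right is geometric, with ratio $1/2$ and first term at most $2^{1/3}$.

**Lower bound: a random alternative.** Choose $\ell$ uniformly from $\Lambda$ and let $j=j_\ell$. Independently, choose an integer $b\in[\sqrt N,N/2]$ with probability proportional to $1/b$. Define the permutation
$$\pi(i)=\begin{cases}i+j,&0\le i<b,\\ i-b,&b\le i<b+j,\\ i,&b+j\le i\le N.\end{cases}$$
Then $\pi(0)=j\ge1$. We bound $d_i$ in each range.

- In the first range, $d_i=u_{i,\ell}$.
- In the second range, $0\le d_i\le2S_i$, because $j\le b\le i$. A fixed $i$ falls in this range for at most $j$ values of $b$, each at least $i/2$. This has probability at most $C(\log N)^{-3/4}/i$.
- In the third range, $i\ge\sqrt N$ and $d_i=S_j\le C(\log N)^{1/4}$.

Averaging over $\ell$ and $b$ and using (D.2), we obtain for all $1\le i\le N$
$$\mathbb E_{\ell,b}[d_i^2]\le\frac{Ci}m+\frac{Ci}{(\log N)^{3/4}}+C\sqrt{\log N}\,\mathbf 1\{i\ge\sqrt N\}\le\frac{CS_i}m.$$

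**Completing the proof.** For every feasible $w$, averaging (3.1) over this alternative gives $2\le(C/m)\sum_iw_iS_i$. Thus $c_N\ge2m/C$ with probability at least $1-3\delta$. Since $m=\Theta(\log\log\log N)$ and $\delta$ is arbitrary, the theorem follows. ∎

## Appendix E. Proof of Technical Lemmas

### E.1 Proof of Lemma C.1

Put $\lambda=1/V$, $p=x+1\ge2$ and $t=1-z/p$. Let $U=G(z)-G(x)+2\lambda/p$. We must show that $U\le t^2+\lambda^2/(1-2\lambda)$. The assumption $V\ge100$ gives $G(1)+\lambda\le1/4$.

If $z\le0$, then $U\le1\le t^2$. If $0<z\le p/2$, then $U\le G(1)+\lambda\le1/4\le t^2$.

Now let $z>p/2$, so that $z>1$ and $t<1/2$. We use the inequalities $1/p\le\log(p/x)$ and
$$G(u)-G(v)\le2\lambda\log^+(v/u)\qquad(u,v\ge1).$$

- If $p>2V$ and $z\ge x$, then $U\le2\lambda/p\le\lambda^2$, which suffices.
- If $p>2V$ and $z<x$, then $U\le2\lambda\log(x/z)+2\lambda\log(p/x)=2\lambda\log(p/z)$.
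- If $p\le2V$, then $G(x)-G(p)=2\lambda\log(p/x)\ge2\lambda/p$. Hence $U\le G(z)-G(p)\le2\lambda\log^+(p/z)$.

It remains to bound $2\lambda\log^+(p/z)$. This vanishes for $t\le0$. For $0<t<1/2$, it equals
$$-2\lambda\log(1-t)\le2\lambda(t+t^2)\le t^2+\frac{\lambda^2}{1-2\lambda},$$
where the last step maximizes $2\lambda t-(1-2\lambda)t^2$ over $t$. ∎

### E.2 Proof of Lemma D.1

Let $\rho=e^{1/80}$. For $k\ge0$, let $W_k=(\rho^k,\rho^{k+1})$, let $h_k$ be its length, and let $f_k(x)=\operatorname{dist}(x,\mathbb R\setminus W_k)$. Call $W_k$ *good* for a pair of point sets $(P,P')$ if
$$|P\cap W_k|\le2h_k\qquad\text{and}\qquad\sum_{x\in P}f_k(x)-\sum_{y\in P'}f_k(y)\ge\frac{h_k^{3/2}}{10}.$$

**Many windows are good.** First let $P$ and $P'$ be independent unit-rate Poisson processes. Different windows are then good independently. The difference of sums above is a centered compound Poisson variable with variance $2\int f_k^2=h_k^3/6$. By the central limit theorem and the law of large numbers,
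$$\mathbb P(W_k\text{ is good})\to\mathbb P\big(\mathcal N(0,1)\ge\sqrt6/10\big)>1/3.$$
The interval $(0,\sqrt j)$ contains $k_j=\lfloor40\log j\rfloor$ windows. For large $j$, the expected number of good ones is at least $k_j/3$. By Hoeffding's inequality, fewer than $k_j/6$ are good with probability at most $e^{-k_j/18}=O(j^{-2})$.

Now take $P=\{S_i:i\ge1\}$ and $P_j=\{S_l-S_j:l>j\}$. Replace the spacings of $P$ after the $j$-th by independent copies. The result is a Poisson process independent of $P_j$. It agrees with $P$ on $(0,\sqrt j)$ unless $S_j<\sqrt j$, which has probability at most $e^{\sqrt j}2^{-j}$.

By the Borel–Cantelli lemma, almost surely the following hold for all large $j$: we have $S_j\ge\sqrt j$, and at least $\log j$ windows in $(0,\sqrt j)$ are good for $(P,P_j)$.

**Each good window forces movement.** Fix such a $j\le N$, such a window $W_k$, and $\pi$ with $\pi(0)=j$. Every point of $P\cap W_k$ lies below $S_j$, so it is the gap of an arm. The points $S_i-d_i=S_{\pi(i)}-S_j$ are distinct, and the positive ones belong to $P_j$. Since $f_k$ is nonnegative and 1-Lipschitz,
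$$\frac{h_k^{3/2}}{10}\le\sum_{S_i\in W_k}\big(f_k(S_i)-f_k(S_i-d_i)\big)\le\sum_{S_i\in W_k}|d_i|\le\Big(2h_k\sum_{S_i\in W_k}d_i^2\Big)^{1/2}.$$
It follows that
$$\sum_{S_i\in W_k}\frac{d_i^2}{S_i^2}\ge\gamma:=\frac{(1-1/\rho)^2}{200}.$$
Sum over the at least $\log j$ good windows, and use $\log(e+\sqrt j)\le\log j$ for large $j$. ∎

### E.3 Proof of Lemma D.2

We encode the initial spacings by a variable of small entropy, and wait for the code to recur.

**Recurrence.** Kac's lemma states that if $\tau_B$ is the first return time to a set $B$ under a probability-preserving map, then $\mathbb E[\tau_B\mathbf 1_B]\le1$.

Let $X=F(\xi_1,\xi_2,\dots)$ take countably many values, and let $\tau$ be the least $j\ge1$ with $F(\xi_{j+1},\xi_{j+2},\dots)=X$. Applied to the shift map, Kac's lemma gives $\mathbb E[\tau\mid X=x]\le1/\mathbb P(X=x)$. By Jensen's inequality,
$$\mathbb E[\log\tau]\le\operatorname{Ent}(X),\tag{E.1}$$
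where $\operatorname{Ent}$ denotes Shannon entropy.

**The code.** In this proof $C$ denotes absolute constants, and $A>0$ is chosen below. For $1\le k\le J$, let $B_k=\{2^{k-1},\dots,2^k-1\}$. For each depth $0\le u\le k-1$, split $B_k$ into $2^u$ consecutive intervals of length $n=2^{k-1-u}$. For each such interval $I$, put
$$Y_I=\sum_{t\in I}(\xi_t-1),\qquad\epsilon_I=A\,(k/J)^{1/6}\,2^{k/2-u/8}.$$
Let $X_I$ be the integer nearest to $Y_I/\epsilon_I$, and let $X$ be the list of all the $X_I$.

**Bounding the entropy.** Write $\beta=\sqrt n/\epsilon_I\le A^{-1}(J/k)^{1/6}2^{-3u/8}$. Since $\mathbb E[Y_I^4]=3n^2+6n\le9n^2$, Markov's inequality gives
$$\mathbb P(|X_I|\ge v)\le144\beta^4/v^4\qquad\text{for integers }v\ge1.$$
Use $-p\log p\le4p^{3/4}$ for the nonzero values of $X_I$, and $-p\log p\le1-p\le(1-p)^{3/4}$ for the value zero. This yields $\operatorname{Ent}(X_I)\le C\beta^3$. By subadditivity,
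$$\operatorname{Ent}(X)\le\frac C{A^3}\sum_{k=1}^J\sqrt{J/k}\ \sum_{u\ge0}2^u\,2^{-9u/8}\le\frac{CJ}{A^3}.$$
By (E.1) and Markov's inequality, $\mathbb P(\tau>2^{J/4})\le C/A^3$. Choose $A$ so that this is at most $\delta$.

**Completing the proof.** Take $j=\tau$. The two codes agree, so $\big|\sum_{t\in I}(\xi_t-\xi_{t+j})\big|\le\epsilon_I$ for every interval $I$ above.

For $i\in B_k$, the set $\{1,\dots,i\}$ is a disjoint union of $B_1,\dots,B_{k-1}$ and at most one interval of each depth in $B_k$. Summing the two geometric series gives
$$|S_i+S_j-S_{i+j}|\le CA\,(k/J)^{1/6}\,2^{k/2}.$$
Since $2^k\le2i$, squaring proves the lemma. ∎
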